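# Six Principles Admit Exactly Two Preferred Answer Set Semantics for Totally Ordered Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many semantics use preferences on rules to select among answer sets, and Brewka and Eiter's Principle I does not decide between them. The prescriptive semantics can reject the only answer set of a stratified program. Šimko's descriptive semantics for general conflicts avoids this, but can leave a conflict unresolved even when all rules are ranked. We show that both problems can be avoided, and determine how, for finite normal programs with a total order on rules. We require Principle I, at most one preferred answer set, at least one when the program has no odd negative cycle, and three structural principles that Šimko's semantics already satisfies. Exactly two semantics meet these requirements. In the first, the most preferred rule on each cycle of conflicts in a justification is applied. In the second, the least preferred rule on each such cycle is defeated. Both ignore preferences between rules that do not depend on each other, and both lie strictly between Šimko's two approaches. Computing either is polynomial-time equivalent to solving parity games.

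## 1 Introduction

A preference on rules tells a logic program how to settle a conflict. In the program

$$r_1: a\leftarrow not\ b,\qquad r_2: b\leftarrow not\ a,\qquad r_2<r_1,$$

each rule blocks the other, and the preference selects $\{a\}$. Principle I of Brewka and Eiter (1999) records this requirement. It says little about larger programs, and the semantics that satisfy it disagree on them.

One group of semantics is prescriptive: the preferences dictate the order in which rules are used. It contains $\mathcal{PAS}_{BE}$ (Brewka and Eiter 1999), $\mathcal{PAS}_{WZL}$ (Wang, Zhou, and Lin 2000) and $\mathcal{PAS}_{DST}$ (Delgrande, Schaub, and Tompits 2003). Under each, a preference between rules that are not in conflict can destroy the only answer set. A second group compares the sets of rules that generate the answer sets (Sakama and Inoue 2000).

Šimko (2014) argued that preferences should act only through conflicts, whether direct or indirect. His semantics $\mathcal{PAS}_G$ follows this idea and keeps the answer set of every stratified program. He also gave a simpler and stronger variant, $\mathcal{PAS}_{GNO}$. Neither settles the following conflict.

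**Example 1.** Let $r_1<r_2<r_3<r_4$, where

$$r_4: a\leftarrow not\ b,\quad r_2: b\leftarrow not\ c,\quad r_1: c\leftarrow not\ d,\quad r_3: d\leftarrow not\ a.$$

The answer sets are $\{a,c\}$ and $\{b,d\}$. The semantics $\mathcal{PAS}_{GNO}$ rejects both. The semantics $\mathcal{PAS}_G$ accepts both, although no further preference can be added.

Our goal is to find the semantics under which a total order resolves every conflict and never makes a call-consistent program inconsistent. Call-consistent programs are those with no cycle through an odd number of negations. We add Principle I and three structural principles, all of which hold for $\mathcal{PAS}_G$. For finite, totally ordered normal programs we prove the following.

- **Exactly two semantics satisfy the six principles** (Theorems 1 and 3). We call them $\mathcal{PAS}_{\max}$ and $\mathcal{PAS}_{\min}$. In Example 1 the first selects $\{a,c\}$, because $r_4$ must prevail. The second selects $\{b,d\}$, because $r_1$ must give way. The verdict on this one program therefore determines the verdict on all programs, including those with odd cycles.
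- **Computing either semantics is polynomial-time equivalent to solving parity games** (Theorem 2). The principles themselves mention no games.
- **Both lie strictly between $\mathcal{PAS}_{GNO}$ and $\mathcal{PAS}_G$** (Proposition 5).

The closest earlier work is that of Brewka and Eiter, who began the search for principles, and of Šimko, whose fragments we use throughout. Dung (2016) studies axioms for attack relations between prioritized arguments. Our justifications, and their reading as strategies, follow justification theory (Denecker, Brewka, and Strass 2015; Marynissen, Bogaerts, and Denecker 2020).

The classification has relatives in two other fields. In social choice, d'Aspremont and Gevers (1977) derive the alternative between leximin and leximax from ordinal axioms. In game theory, Colcombet and Niwiński (2006) characterize parity conditions by positional determinacy on infinite edge-labelled graphs. On finite graphs there are many other positional conditions (Kozachinskiy 2022), so their theorem does not apply here.

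Sections 2 and 3 fix the notation, and Section 4 states the principles. Section 5 constructs the two semantics, and Section 6 shows that there are no others. Sections 7 and 8 compare them with existing approaches.

## 2 Preliminaries

### Syntax

A *rule* $r$ has an atom $head(r)$ and a finite set of *body literals*, each of the form $a$ or $not\ a$. The atoms of the two kinds form $body^+(r)$ and $body^-(r)$. A *program* is a finite set of rules. There is no classical negation; in Section 8 we read $\neg a$ as a separate atom.

An *ordered program* is a pair $(P,<)$, where $<$ is a strict total order on $P$. We read $p<r$ as "$r$ is preferred over $p$", and often omit $<$. Rules are named, so a rule keeps its place in the order when we edit its body. Partial orders appear only where we say so.

A set of rules $X$ *defeats* $r$ if $head(X)\cap body^-(r)\neq\emptyset$. It defeats a set of rules if it defeats one of its members.

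The *dependency graph* has, for each body literal of each rule $r$, an edge from $head(r)$ to the atom of that literal. Edges that come from negative literals are *labelled* by $r$. A program is *call-consistent* if no cycle, and hence no closed walk, has an odd number of labelled edges.

### Answer Set Semantics

Following Šimko, a set of rules is a *fragment* if it can be listed so that the positive body of each rule consists of heads of earlier rules. The words "first" and "earlier" refer to a fixed such list. We write $\mathcal Q(X)$ for the largest fragment contained in $X$.

Let $S$ be a set of atoms. The literal $a$ is *true* in $S$ if $a\in S$, and $not\ a$ is true if $a\notin S$. A rule is *applied* if all its body literals are true. Let $R_S$ be the set of applied rules.

The set $S$ is an *answer set* if $R_S$ is a fragment and $head(R_S)=S$. This is equivalent to the definition of Gelfond and Lifschitz (1991). For an answer set $S$, induction along a fragment gives:

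**(F)** A fragment that is not defeated by $R_S$ is contained in $R_S$.

### Parity Games

A parity game is played on a finite graph. Each position belongs to player 0 or player 1, who chooses the next move there. Each move has a natural number as its *priority*. A player who cannot move loses. Player 0 wins an infinite play iff the greatest priority that occurs infinitely often is even.

We use *positional determinacy* (Emerson and Jutla 1991). The positions split into two winning regions. Each player has one strategy, depending only on the current position, that wins from the whole of that player's region. Plays that start in the region and follow the strategy stay in it.

## 3 Conflicts

A rule is *strict* if its negative body is empty, and *defeasible* otherwise. Let $D$ be the set of defeasible rules of $P$. For $\Delta\subseteq D$ put

$$\langle\Delta\rangle=\mathcal Q\big(\Delta\cup(P\setminus D)\big),\qquad \delta_P(\Delta)=\{r\in D:\langle\Delta\rangle\text{ defeats }r\}.$$

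The monotone map $\delta_P$ records which sets of defeasible rules defeat which rules, directly or through strict rules. This is the view of programs taken in assumption-based argumentation (Bondarenko et al. 1997).

For an answer set $S$, let $U_S$ be the set of defeasible rules that $R_S$ does not defeat. By (F), $\langle U_S\rangle=R_S$, and so $\delta_P(U_S)=D\setminus U_S$. Conversely, every $U$ with $\delta_P(U)=D\setminus U$ equals $U_S$ for exactly one answer set, namely $S=head(\langle U\rangle)$.

**Definition 1.** Ordered programs $P$ and $P'$ *have the same conflicts* if there is an order-preserving bijection $\varphi$ between their defeasible rules such that $\delta_{P'}(\varphi\Delta)=\varphi\,\delta_P(\Delta)$ for all $\Delta$. Answer sets $S$ and $S'$ *correspond* under $\varphi$ if $U_{S'}=\varphi U_S$.

**Example 2.** Replace $a\leftarrow not\ b$ in the first program of the Introduction by $x\leftarrow not\ b$ and $a\leftarrow x$. The conflict becomes indirect, but the two programs have the same conflicts.

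## 4 Principles

A *semantics* assigns to each ordered program a set of its answer sets, called *preferred*. We do not assume that it is computable or has any particular form.

**Principle I** (Brewka and Eiter 1999). Let $S_1,S_2$ be answer sets with $R_{S_1}=R\cup\{r_1\}$ and $R_{S_2}=R\cup\{r_2\}$, where $r_1,r_2\notin R$. If $r_2<r_1$, then $S_2$ is not preferred.

**Existence.** Every call-consistent ordered program has a preferred answer set.

**Uniqueness.** No ordered program has two preferred answer sets.

Call-consistent programs always have answer sets (Fages 1994). Šimko argues against demanding a preferred answer set whenever an answer set exists, since a constraint may forbid the outcome that the preferences dictate. Constraints are encoded by odd cycles, so Existence respects his argument.

The next principle says that preferences act only through conflicts.

**Invariance.** If two ordered programs have the same conflicts, then an answer set of one is preferred iff the corresponding answer set of the other is.

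A preferred answer set should also survive changes that do not harm it.

**Monotonicity.** A preferred answer set $S$ stays preferred if we

- (M1) delete a rule that is not applied in $S$;
- (M2) delete from a rule a body literal that is true in $S$;
- (M3) add, anywhere in the order, a rule whose head is in $S$; or
- (M4) add a body literal to a rule whose head is not in $S$.

Each of these changes leaves $S$ an answer set.

Finally, two objections at the same point do not succeed together if each fails alone. For example, two weak rules for the same conclusion do not add up to a strong one.

**Separation.** An answer set $S$ is preferred in each of the following cases.

- (S1) Two distinct rules have the same head, which is not in $S$, and $S$ is preferred in both programs obtained by deleting one of them.
- (S2) An applied rule has two distinct body literals, and $S$ is preferred in both programs obtained by deleting one of them.

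Monotonicity and Separation resemble Maskin's (1999) monotonicity and Sen's (1971) contraction and expansion conditions.

## 5 Two Approaches to General Conflicts

### Preferred Answer Sets

To justify an answer set, we give one reason for each true atom and one reason against each rule for a false atom.

**Definition 2 (Justification).** Let $S$ be an answer set of $P$. A *justification* of $S$ is a program $J$ obtained from $P$ as follows.

1. For each $a\in S$, keep one applied rule with head $a$ and delete the other rules with head $a$. The kept rules must form a fragment.
2. In each rule whose head is not in $S$, keep one false body literal and delete the other literals.

Every answer set has a justification, and is an answer set of it. In the dependency graph of $J$, unlabelled edges preserve the truth value and labelled edges reverse it. The labels along a walk are therefore alternately applied and not applied.

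For $a\in S$, let $J(a)$ be the set of rules of $J$ whose heads are reachable from $a$ by zero or more unlabelled edges. It is a fragment contained in $R_S$, and it derives $a$.

**Definition 3 (Preferred answer set).** A justification is *max-good* if, on every closed walk of its dependency graph that has labels, some $<$-maximal label of the walk is applied. It is *min-good* if, on every such walk, some $<$-minimal label is not applied.

For $\varepsilon\in\{\max,\min\}$, the set $\mathcal{PAS}_\varepsilon(P,<)$ consists of the answer sets that have an $\varepsilon$-good justification.

The wording also covers partial orders. From now on $\varepsilon$ is fixed, and "good" means $\varepsilon$-good.

**Example 3 (Example 1 continued).** Both answer sets have the whole program as their only justification. Its one cycle has greatest label $r_4$ and least label $r_1$. Hence $\mathcal{PAS}_{\max}$ selects $\{a,c\}$ and $\mathcal{PAS}_{\min}$ selects $\{b,d\}$.

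### Games

We describe the semantics by two games between Defender (he, player 0) and Challenger (she, player 1). The first will give Separation and the second Invariance.

Number the rules $1,\dots,n$, in increasing order of preference for $\max$ and in decreasing order for $\min$. Fix an answer set $S$ and write $U=U_S$.

**The game $\Gamma(P,S)$** has the following moves.

- At a true atom, Defender moves to an applied rule with that head.
- At an applied rule, Challenger chooses a body literal and moves to its atom.
- At a false atom, Challenger moves to any rule with that head.
- At a rule with a false head, Defender chooses a false body literal and moves to its atom.

A move through a negative literal of $r$ is labelled by $r$. Call this label *favourable* if $\varepsilon=\max$ and $r\in U$, or if $\varepsilon=\min$ and $r\notin U$. Note that a label lies in $U$ iff it is applied.

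A move labelled by rule number $k$ has priority $2k$ if the label is favourable, and $2k+1$ otherwise. An unlabelled move has priority 1 if it leaves a true atom or an applied rule, and 0 otherwise.

**The dispute about $S$** opens with Challenger picking $x_0\in D\setminus U$. Round $i$ has three steps.

1. Defender names $Y_i\subseteq U$ with $x_i\in\delta_P(Y_i)$.
2. Challenger picks $p_i\in Y_i$ and names $X_i\subseteq D$ with $p_i\in\delta_P(X_i)$.
3. Defender picks $x_{i+1}\in X_i\setminus U$.

A player who cannot move loses. Defender wins an infinite dispute iff the highest-numbered rule picked infinitely often is favourable.

**Proposition 1.** *For an answer set $S$ of an ordered program $P$, the following are equivalent.*

(a) $S\in\mathcal{PAS}_\varepsilon(P)$.

(b) *Defender wins $\Gamma(P,S)$ from every atom.*

(c) *Defender has a winning strategy in the dispute about $S$.*

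*Proof:* (a)⇔(b). A positional strategy of Defender makes exactly the choices in Definition 2. It wins from every atom iff every closed walk that it allows has an even greatest priority. For walks without labels, this says that the kept applied rules form a fragment. For walks with labels, it says that the justification is good. Positional determinacy gives the equivalence.

Below, a player *follows* a fragment by moving from each atom to the first rule of the fragment with that head. An unlabelled reply then leads to an atom derived earlier. So after finitely many moves the opponent is stuck or makes a labelled move.

(a)⇒(c). Let $J$ be good. During the dispute, Defender builds a play of $\Gamma(P,S)$ consistent with $J$. At the start of round $i$, the play is at a true atom $a\in body^-(x_i)$. For $i=0$ he starts at any such atom.

He names $Y_i=J(a)\cap D$. Suppose Challenger answers with $p_i$ and $X_i$. Choose $c\in body^-(p_i)\cap head(\langle X_i\rangle)$. This atom is false, since $p_i\in U$. Extend the play by unlabelled moves to $p_i$, and then to $c$.

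From $c$, let the Challenger of the play follow $\langle X_i\rangle$. Eventually $J$ makes a labelled move to a true atom. Its label lies in $X_i\setminus U$, and Defender picks it as $x_{i+1}$.

He is never stuck. An infinite dispute yields a play with labels $p_0,x_1,p_1,\dots$. He wins that play, and so he wins the dispute.

(c)⇒(b). Suppose Challenger's winning region $W$ contains an atom, and let $\rho$ be her positional winning strategy. Then $W$ contains a false atom: from a true one, let Defender follow $R_S$ until $\rho$ makes a labelled move.

For a false $c\in W$, let $X(c)$ be the set of rules reachable from $c$ by unlabelled moves consistent with $\rho$. These moves form no cycle, since such a cycle has priority 0. Challenger is never stuck along them. Hence $R_S\cup X(c)$ is a fragment that derives $c$. By (F), $X(c)$ contains a rule of $D\setminus U$. Challenger opens with such a rule, and starts a play at $c$.

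At the start of round $i$, the play is at a false $c\in W$ with $x_i\in X(c)$. When Defender names $Y_i$, choose $a\in body^-(x_i)\cap head(\langle Y_i\rangle)$. Extend the play by unlabelled moves consistent with $\rho$ to $x_i$, and then to the true atom $a$.

Let the Defender of the play follow $\langle Y_i\rangle\subseteq R_S$. As $\rho$ is never stuck, it makes a move with some label $p_i\in Y_i$ to a false $c'\in W$. Challenger picks $p_i$ and names $X_i=U\cup(X(c')\cap D)$. This is legal, and it forces $x_{i+1}\in X(c')$.

The play follows $\rho$ and has labels $x_0,p_0,x_1,\dots$. So Challenger wins the dispute. ∎

A third game finds the preferred answer set without guessing it.

**The game $G(P)$** has positions $(a,i)$ and $(r,i)$, for atoms $a$, rules $r$ and $i\in\{0,1\}$. They mean that player $i$ asserts the atom or the rule.

- At $(a,i)$, player $i$ moves to some $(r,i)$ with $head(r)=a$.
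- At $(r,i)$, player $1-i$ moves to $(b,i)$ for some $b\in body^+(r)$, or makes a move labelled $r$ to $(c,1-i)$ for some $c\in body^-(r)$.

An unlabelled move from $(\cdot,i)$ has priority $1-i$. If $r$ has number $k$, a labelled move from $(r,i)$ has priority $2k+i$ for $\max$ and $2k+1-i$ for $\min$. Put

$$S^*=\{a:\text{player 0 wins from }(a,0)\}.$$

**Proposition 2.** *For every ordered program, $\mathcal{PAS}_\varepsilon(P)\subseteq\{S^*\}$. Equality holds if $P$ is call-consistent.*

*Proof:* The *mirror* of a play replaces each $i$ by $1-i$. This exchanges the players, and exchanges the priorities $2k$ and $2k+1$ for every $k\geq0$.

Suppose a play never visits both $(r,0)$ and $(r,1)$ for the same rule $r$. For $k\ge1$ it then uses at most one of $2k$ and $2k+1$. If it has finitely many labels, it eventually uses only one of 0 and 1. So mirroring changes the winner of such a play.

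Let $J$ be a good justification of an answer set $S$. Let player 0 play according to $J$, starting from $(a,0)$ if $a\in S$ and from $(a,1)$ otherwise. True atoms and applied rules then always carry index 0, and all other positions carry index 1. The play copies a play of $\Gamma(P,S)$ with the same priorities, so player 0 wins. By mirroring, player 1 wins from $(a,0)$ when $a\notin S$. Thus $S=S^*$.

Now let $P$ be call-consistent. No play visits both $(r,0)$ and $(r,1)$, since this would give a closed walk with an odd number of labels. By mirroring and determinacy, player 0 wins from $(a,1)$ iff $a\notin S^*$.

Let $\tau$ be a positional winning strategy of player 0. At $(a,0)$ with $a\in S^*$, it chooses a rule all of whose successors are winning, that is, a rule applied in $S^*$. These rules form a fragment, since an unlabelled cycle among them would have priority 1. If $head(r)\notin S^*$, then $(r,1)$ is winning, and $\tau$ chooses a literal of $r$ that is false in $S^*$.

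Hence $R_{S^*}$ is a fragment with head set $S^*$, and $S^*$ is an answer set. The strategy $\tau$ also wins $\Gamma(P,S^*)$ from every atom. Apply Proposition 1. ∎

### Properties

**Theorem 1.** *On totally ordered programs, $\mathcal{PAS}_{\max}$ and $\mathcal{PAS}_{\min}$ satisfy all six principles.*

*Proof:* Existence and Uniqueness follow from Proposition 2. Invariance follows from Proposition 1, because the dispute depends only on $\delta_P$, $U_S$ and the order on $D$.

For Monotonicity, take a good justification. Under (M1) and (M2), delete the rule or literal from it if present. Under (M3) and (M4), leave it unchanged. No new closed walk arises.

For Separation, suppose $S$ is not preferred. Challenger has a positional strategy that wins $\Gamma(P,S)$ from some atom. The two rules in (S1), or the two literals in (S2), are two of her moves at one position. Her strategy avoids one of them, and still wins when that one is deleted.

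For Principle I, (F) shows that $R_{S_2}$ defeats $r_1$ and $R_{S_1}$ defeats $r_2$. In the dispute about $S_2$, Challenger opens with $r_1$. Every answer $Y$ contains $r_2$, since otherwise $\langle Y\rangle\subseteq R\subseteq R_{S_1}$ could not defeat $r_1$. She picks $r_2$ and names $R_{S_1}\cap D$, which forces Defender to pick $r_1$ again. The rules picked forever are $r_2\in U_{S_2}$ and $r_1\notin U_{S_2}$. As $r_2<r_1$, she wins for both values of $\varepsilon$. ∎

On call-consistent programs the semantics have a simple recursive reading. One presumes that the strongest rule stands, and the other that the weakest rule falls. The presumption is withdrawn if it proves wrong. This parallels Gauss elimination for Boolean equation systems (Mader 1997).

**Proposition 3.** *Let $P$ be a call-consistent ordered program with $D\neq\emptyset$. Let $r$ be its greatest defeasible rule if $\varepsilon=\max$, and its least if $\varepsilon=\min$. Let $S$, $S^+$ and $S^-$ be the preferred answer sets of $P$, of $P$ with the negative body of $r$ deleted, and of $P\setminus\{r\}$.*

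- *For $\max$: $S=S^+$ if $body^-(r)\cap S^+=\emptyset$, and $S=S^-$ otherwise.*
- *For $\min$: $S=S^-$ if $body^-(r)\cap S^-\neq\emptyset$, and $S=S^+$ otherwise.*

*Proof:* By (M2), (M1) and Uniqueness, $S=S^+$ if $body^-(r)\cap S=\emptyset$, and $S=S^-$ if not. This proves both "otherwise" clauses.

In the remaining cases, $S^+$ or $S^-$ respectively is an answer set of $P$, and we extend its good justification to $P$. For $\max$, restore the negative body of $r$ if $r$ is a kept applied rule. For $\min$, add $r$ with a false negative literal if its head is false. Every new closed walk has the label $r$, which is favourable and has the highest number. ∎

The next proposition shows that the semantics keep the properties Šimko asks for, also when the preferences are incomplete.

**Proposition 4.** *Let $<$ be a strict partial order on $P$.*

(a) *If $<$ is empty, every answer set is preferred.*

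(b) *Enlarging $<$ can only remove preferred answer sets.*

(c) *$\mathcal{PAS}_\varepsilon(P,<)$ depends only on the preferences between defeasible rules whose heads lie in the same strongly connected component of the dependency graph.*

(d) *If $P$ is call-consistent, then $\mathcal{PAS}_\varepsilon(P,<)\neq\emptyset$. In particular, a stratified program keeps its answer set.*

*Proof:* (a) A closed walk with labels has both applied and non-applied labels. (b) A label that is maximal or minimal for the larger order is so for the smaller one. (c) Definition 3 compares only labels on a common closed walk. (d) Extend $<$ to a total order, and use Proposition 2 and (b). ∎

**Theorem 2.** *For any totally ordered program $P$, the set $\mathcal{PAS}_\varepsilon(P)$ can be computed in polynomial time together with the solution of two parity games of linear size. Conversely, solving parity games reduces in polynomial time to computing $\mathcal{PAS}_\varepsilon$ on call-consistent, totally ordered programs.*

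*Proof:* Solve $G(P)$ to obtain $S^*$. Check that it is an answer set, and if so solve $\Gamma(P,S^*)$. Propositions 1 and 2 give correctness.

Conversely, take a parity game in the usual equivalent form, with priorities on vertices and no dead ends. For each vertex $v$ write

$$\alpha_v: y_v\leftarrow not\ z_v,\qquad \beta_v: z_v\leftarrow not\ x_v.$$

If $v$ belongs to player 0, add $x_v\leftarrow y_w$ for each successor $w$. Otherwise add the single rule $x_v\leftarrow y_{w_1},\dots,y_{w_m}$, which lists all successors. A cycle uses $\alpha_v$ iff it uses $\beta_v$, so the program is call-consistent.

Make $\alpha_v$ and $\beta_v$ adjacent in the order, with $\beta_v<\alpha_v$ iff $v$ has even priority. Sort the pairs by increasing priority for $\max$ and by decreasing priority for $\min$. Break ties and place the strict rules arbitrarily.

In $G(P)$, a play from $(y_v,0)$ passes through $(\alpha_v,0)$ and $(\beta_v,1)$. The owner of $v$ then chooses the next position $(y_w,0)$. The highest-numbered label seen infinitely often belongs to a vertex whose priority is greatest among those visited infinitely often. By the order within the pair, its move has the same parity as that vertex. Hence $y_v\in S^*$ iff player 0 wins from $v$. ∎

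Both semantics are therefore computable in quasi-polynomial time on all totally ordered programs (Calude et al. 2017). Recent preprints give polynomial-time algorithms for parity games; see Comin (2026), who refines an algorithm of OpenAI. Any such bound transfers by Theorem 2. None of our proofs depends on these algorithms.

## 6 There Is No Third Approach

**Theorem 3.** *A semantics for finite, totally ordered normal programs that satisfies Principle I, Existence, Uniqueness, Invariance, Monotonicity and Separation is equal to $\mathcal{PAS}_{\max}$ or to $\mathcal{PAS}_{\min}$.*

Fix such a semantics $\sigma$. In this section "preferred" refers to $\sigma$. We first determine $\sigma$ on cycles and then pass to arbitrary programs.

### Cycles

We describe orders by giving the rules distinct rational ranks. A *word* is a sequence $w=t_1\dots t_{2k}$ of distinct rationals, with $k\ge1$. Let $C_w$ consist of the rules $a_j\leftarrow not\ a_{j+1}$ of rank $t_j$, where $a_{2k+1}=a_1$.

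This program has two answer sets: the atoms with odd index and the atoms with even index. By Existence and Uniqueness, exactly one is preferred. Put $s(w)=+$ if it is the odd one, and $s(w)=-$ otherwise. Invariance and Principle I give:

- **(W0)** $s(w)$ depends only on the relative order of the letters.
- **(W1)** Moving the first letter to the end changes the sign.
- **(W2)** $s(ab)=+$ iff $a>b$.

Call a program *unary* if each atom heads at most one rule and each rule has at most one body literal. Let $S$ be an answer set of a unary program. Unlabelled edges preserve truth in $S$, and labelled edges reverse it. So the program is call-consistent, and the labels on a cycle are alternately applied and not applied.

We say that $S$ *wins* a cycle with labels if their ranks, read from an applied label, form a word of sign $+$. By (W1), it does not matter which applied label comes first.

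**Lemma 1.** *An answer set $S$ of a unary program is preferred iff it wins every cycle with labels.*

*Proof:* Let $S$ be preferred, and fix such a cycle. Outside the cycle, delete the non-applied rules by (M1) and the bodies of the applied rules by (M2). What remains is the cycle and some unrelated facts. It has the same conflicts as $C_w$, where $w$ is the word of the cycle. By Invariance, $S$ wins the cycle.

Conversely, let $S$ win every such cycle. By Existence there is a preferred $S'$, and it also wins them all. A cycle with labels admits two valuations, and by (W1) only one of them wins. So $S$ and $S'$ agree on these cycles.

Atoms on cycles without labels are false in every answer set. Every other atom has a unique path to a cycle, to a fact, or to an atom without a rule, and this determines its value. Hence $S=S'$. ∎

**Lemma 2.** **(W3)** *If words $u$ and $v$ have no common letter and $s(u)=s(v)$, then $s(uv)=s(u)$.*

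*Proof:* Take $C_u$ on atoms $a_j$ and $C_v$ on atoms $b_j$. Replace $not\ a_1$ by $not\ e$, and $not\ b_1$ by $not\ f$. Form programs $A$, $B$ and $C$ by adding the following strict rules, at any ranks.

| | common sign $-$ | common sign $+$ |
|---|---|---|
| $A$ | $e\leftarrow q$; $f\leftarrow q$; $q\leftarrow a_1$; $q\leftarrow b_1$ | $e\leftarrow q$; $f\leftarrow q$; $q\leftarrow a_1,b_1$ |
| $B$ | $e\leftarrow a_1$; $e\leftarrow b_1$; $f\leftarrow a_1$; $f\leftarrow b_1$ | $e\leftarrow a_1,b_1$; $f\leftarrow a_1,b_1$ |
| $C$ | $e\leftarrow b_1$; $f\leftarrow a_1$ | $e\leftarrow b_1$; $f\leftarrow a_1$ |

For sign $-$, let $S$ consist of the atoms with even index. For sign $+$, let it consist of those with odd index, together with $e,f,q$. In both cases $S$ is an answer set of $A$.

Replacing the definition of $q$ in $A$ by $q\leftarrow a_1$ gives a unary program. Its only cycle has the word $u$, and $S$ wins it. The same holds for $q\leftarrow b_1$ and $v$. By Lemma 1, $S$ is preferred in both programs. By (S1) for sign $-$, or (S2) for sign $+$, it is preferred in $A$.

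The programs $A$ and $B$ have the same conflicts, so $S\setminus\{q\}$ is preferred in $B$. By (M1) or (M2), it is preferred in $C$. Finally, $C$ has the same conflicts as $C_{uv}$. ∎

Closure of winning cycles under rotation and concatenation is familiar from first-cycle games (Aminof and Rubin 2017). Together with (W0), it leaves only one free choice.

**Lemma 3.** *One of the following holds.*

- (max) *For all words $w$, $s(w)=+$ iff the greatest letter is at an odd position.*
- (min) *For all words $w$, $s(w)=+$ iff the least letter is at an even position.*

*Proof:* We use only (W0)–(W3). By (W3), if $s(uv)\neq s(u)$, then $s(v)=s(uv)$. We call this *cancelling* $u$.

*Step 1: lowering a letter at an even position preserves the sign $+$.* By (W1) we may assume that the letter is last. Let $s(zb)=+$ and $b'<b$, and choose a fresh $c$ with $b'<c<b$.

We have $s(bz)=-$ and $s(b'c)=-$. Hence $s(b'cbz)=-$, and so $s(cbzb')=+$. Since $s(cb)=-$, cancelling gives $s(zb')=+$.

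*Step 2: words of length four.* By (W2) and (W3), the words $4132$, $4231$ and $4321$ have sign $+$, and $1234$ has sign $-$. By (W1), $4123$ has sign $+$.

The remaining patterns that start with 4 are $4213$ and $4312$. Lowering 3 to $3/2$ turns each into the pattern of the other. By Step 1, they have the same sign.

*Step 3: the case $s(4213)=+$.* We show by induction on length that every word starting with its greatest letter has sign $+$. By (W1), this is (max). Lengths two and four are settled.

Let $w=tbaz$ be longer, where $t,b,a$ are letters and $t$ is the greatest. Choose fresh $t'<c<t$ above all the other letters. Then $s(tbac)=+$, and $s(t'z)=+$ by induction. So $s(tbac\,t'z)=+$.

Three rotations give $s(ct'\,ztba)=-$. Since $s(ct')=+$, cancelling gives $s(ztba)=-$. As $z$ has odd length, $s(tbaz)=+$.

*Step 4: the case $s(4213)=-$.* Let $\bar w$ be $w$ with every letter negated, and put $s'(w)=-s(\bar w)$. Then $s'$ satisfies (W0)–(W3), and

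$$s'(4213)=-s(1342)=-s(4213)=+.$$

By Step 3, $s'$ satisfies (max). Hence $s$ satisfies (min). ∎

### Arbitrary Programs

*Proof of Theorem 3:* Let $\varepsilon$ be the alternative given by Lemma 3.

*First, $\mathcal{PAS}_\varepsilon(P)\subseteq\sigma(P)$ for every $P$.* We claim that $S\in\sigma(J)$ whenever $J$ is a good justification of $S$ in some program. We use induction on the total number of rules and body literals of $J$.

Suppose a false atom heads two rules of $J$, or an applied rule of $J$ has two body literals. Deleting either one gives a smaller program that is a good justification of $S$ in itself. The induction hypothesis and Separation give $S\in\sigma(J)$.

Otherwise $J$ is unary. When a cycle is read from an applied label, the applied labels occupy the odd positions. Goodness and Lemma 3 therefore show that $S$ wins every cycle with labels. Lemma 1 proves the claim.

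If $J$ is a justification of $S$ in $P$, then $P$ arises from $J$ by steps (M3) and (M4). So $S\in\sigma(P)$.

*Second, $\sigma(P)\subseteq\mathcal{PAS}_\varepsilon(P)$.* Let $S\in\sigma(P)$. Delete all non-applied rules with a true head, and delete all true literals from the rules with a false head. Call the result $P^\circ$. By (M1) and (M2), $S\in\sigma(P^\circ)$.

In $P^\circ$, unlabelled edges preserve truth in $S$ and labelled edges reverse it. So $P^\circ$ is call-consistent, and by Proposition 2 there is some $S'\in\mathcal{PAS}_\varepsilon(P^\circ)$. The first part gives $S'\in\sigma(P^\circ)$, and Uniqueness gives $S'=S$.

The justifications of $S$ in $P^\circ$ and in $P$ are the same. Hence $S\in\mathcal{PAS}_\varepsilon(P)$. ∎

## 7 Relation to Existing Approaches

We first recall Šimko's two semantics.

For $\mathcal{PAS}_{GNO}$, put $T_x=\mathcal Q(\{p\in R_S:p\not<x\})$. An answer set $S$ is preferred iff

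$$R_S=\mathcal Q(\{x\in P:T_x\text{ does not defeat }x\}).$$

For $\mathcal{PAS}_G$, a fragment $X$ *overrides* a fragment $Y$ if they defeat each other and, for every $x\in X$ defeated by $Y$, some $p\in Y$ with $p<x$ is defeated by $X$. Call a fragment $X\not\subseteq R_S$ a *revolt* against $S$ if it overrides every fragment $Y\subseteq R_S$ that defeats it. By Šimko's definition and his Propositions 1 and 4, $\mathcal{PAS}_G$ consists of the answer sets against which there is no revolt.

By (F), $R_S$ defeats every revolt. So a revolt defeats $R_S$, and derives an atom outside $S$.

**Proposition 5.** *For all strict partial orders, $\mathcal{PAS}_\varepsilon\subseteq\mathcal{PAS}_G$. For total orders, $\mathcal{PAS}_{GNO}\subseteq\mathcal{PAS}_\varepsilon$. Both inclusions are strict.*

*Proof:* Let $J$ be a justification of $S$, and let $X$ be a revolt. Start at a false atom $c\in head(X)$ and follow $X$ in the graph of $J$. We reach an edge with a non-applied label $x\in X$ that leads to a true atom $a$.

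The fragment $J(a)$ defeats $x$, so it contains some $p<x$ defeated by $X$. We can thus continue, through the label $p$, to a false atom of $head(X)$.

Repeating this gives a closed walk with labels $x_1,p_1,\dots,x_k,p_k$, where $p_i<x_i$ and exactly the $p_i$ are applied. No applied label is maximal, and no non-applied label is minimal. So $J$ is not good.

Next let $<$ be total and $S\in\mathcal{PAS}_{GNO}(P)$. Then $T_x$ defeats every non-applied rule $x$ whose positive body is true. In the dispute, Defender answers $x_0$ with $U_S$.

Given $X_i$, he picks as $x_{i+1}$ the first rule of $\langle X_i\rangle$ outside $R_S$. It exists because $\langle X_i\rangle$ defeats $p_i$, and its positive body is true. He then names $T_{x_{i+1}}\cap D$. This ensures $x_i<p_i$ for all $i\geq1$. Among the rules picked infinitely often, the greatest is therefore in $U_S$ and the least is not. So he wins.

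For strictness, consider Example 1. In $\{a,c\}$ the rule $r_2$ is defeated only by a less preferred rule, and in $\{b,d\}$ so is $r_4$. Thus $\mathcal{PAS}_{GNO}$ is empty.

A revolt against $\{a,c\}$ cannot contain $r_3$, so it does not defeat $r_1$, so it cannot contain $r_2$. A revolt against $\{b,d\}$ cannot contain $r_1$, so it does not defeat $r_2$, so it cannot contain $r_4$. Thus $\mathcal{PAS}_G$ contains both answer sets. ∎

Šimko also proved $\mathcal{PAS}_{DST}\subseteq\mathcal{PAS}_{GNO}$ and $\mathcal{PAS}_G\subseteq\mathcal{PAS}_D$, where $\mathcal{PAS}_D$ is his semantics for direct conflicts. On totally ordered programs we obtain the hierarchy

$$\mathcal{PAS}_{DST}\ \subseteq\ \mathcal{PAS}_{GNO}\ \subsetneq\ \begin{matrix}\mathcal{PAS}_{\max}\\ \mathcal{PAS}_{\min}\end{matrix}\ \subsetneq\ \mathcal{PAS}_G\ \subseteq\ \mathcal{PAS}_D .$$

The structural principles already hold for an existing semantics.

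**Proposition 6.** *On totally ordered programs, $\mathcal{PAS}_G$ satisfies all the principles except Uniqueness.*

*Proof:* Šimko established Principle I. Existence follows from Propositions 2 and 5. Uniqueness fails in Example 1.

*Invariance.* Let $X$ be a revolt against $S$, and put $X'=\langle\varphi(X\cap D)\rangle$. If $X$ defeats $p$, then $X'$ defeats $\varphi(p)$. In particular, $X'$ defeats a rule of $U_{S'}$, so $X'\not\subseteq R_{S'}$.

Let a fragment $Y'\subseteq R_{S'}$ with defeasible part $\varphi\Delta$ defeat $\varphi(x)\in X'$. Then $\langle\Delta\rangle\subseteq R_S$ defeats $x$, so some $p\in\Delta$ with $p<x$ is defeated by $X$. The rule $\varphi(p)$ is the required witness in $Y'$. So $X'$ is a revolt against $S'$.

For the other two principles, put

$$C_x=head\big(\mathcal Q(R_S\setminus\{p<x: X\text{ defeats }p\})\big).$$

A fragment $X\not\subseteq R_S$ is a revolt iff $body^-(x)\cap C_x=\emptyset$ for all $x\in X$. The sets $C_x$ depend on $X$ only through $head(X)\setminus S$. We may therefore take a revolt to be *normal*: it consists of $R_S$ and the first rule of $X$ for each atom of $head(X)\setminus S$.

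*Monotonicity.* Take a normal revolt in the changed program and undo the change, dropping any added rule. The result has the same heads. It is a fragment, because $R_S$ can be listed first and a restored positive literal lies in $S$. Neither $C_x$ nor $body^-(x)\cap S$ grows. So it is a revolt in the original program.

*Separation.* A normal revolt omits one of the two rules in (S1), and survives its deletion.

For (S2), let $X$ be a revolt, and let $l_1,l_2$ be the two literals of the applied rule $r$. Say that a literal of $r$ *fails at* $x\in X$ if it is an atom outside $C_x$, or if it is $not\ c$ with $c\in head(X)$ and $r<x$.

The set of $x$ at which a literal fails is upward closed. As the order is total, we may assume that $l_2$ fails wherever $l_1$ does. Delete $l_1$. If no remaining literal of $r$ fails at $x$, then $l_1$ does not fail there either, and $head(r)$ was already in $C_x$. So no $C_x$ grows, and $X$ remains a revolt. ∎

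The prescriptive semantics violate Existence. If $a\leftarrow not\ b$ is preferred over the fact $b$, then $\mathcal{PAS}_{BE}$ is empty. So are $\mathcal{PAS}_{WZL}$ and $\mathcal{PAS}_{DST}$, which it contains (Schaub and Wang 2003).

No semantics that sees only the order and the sets $R_S$, as sets of rule names, satisfies all six principles. Let $r_1<r_2<r_3$, where

$$r_1: b\leftarrow not\ a,\qquad r_2: a\leftarrow not\ b,\qquad r_3: c\leftarrow not\ a.$$

The sets $R_S$ are $\{r_2\}$ and $\{r_1,r_3\}$, and both of our semantics select the first. If the body of $r_2$ is changed to $not\ c$, these sets stay the same, but both semantics select the second.

## 8 An Example

Šimko motivates his semantics by a car recommender on which the prescriptive approaches fail. With shortened atom names, the developer's rules $r_i$ and the user's rules $u_j$ are

$$\begin{array}{ll}
r_1: nice_1\leftarrow & u_1:\neg rec_2\leftarrow rec_1\\
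r_2: safe_2\leftarrow & u_2:\neg rec_1\leftarrow rec_2\\
r_3: rec_1\leftarrow nice_1,\ not\ \neg rec_1\quad & u_3: rec_1\leftarrow safe_1,\ not\ \neg rec_1\\
r_4: rec_2\leftarrow nice_2,\ not\ \neg rec_2 & u_4: rec_2\leftarrow safe_2,\ not\ \neg rec_2
\end{array}$$

with $r_i<u_j$ for all $i,j$. One answer set recommends the first car and the other the second. Every justification of either contains the cycle

$$rec_1\xrightarrow{\,r_3\,}\neg rec_1\longrightarrow rec_2\xrightarrow{\,u_4\,}\neg rec_2\longrightarrow rec_1 .$$

In the first answer set, $r_3$ is applied and $u_4$ is not, so no justification is good. In the second, $u_4$ is applied and $r_3$ is not. If we keep the false literal $safe_1$ in $u_3$, there is no other cycle, and the justification is good. Both semantics therefore recommend the second car, as intended. The same holds for every total extension of the preferences.

The user may go on adding rules. As long as the program stays call-consistent, each total ranking yields exactly one preferred answer set.

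## 9 Conclusions

For finite, totally ordered normal programs, the six principles reduce the design of a preference semantics to one decision: whether the strongest rule on a cycle prevails or the weakest gives way. Both resulting semantics refine $\mathcal{PAS}_G$ and resolve every call-consistent program. Computing either is equivalent to solving parity games.

Definition 3, Proposition 4 and the inclusion in $\mathcal{PAS}_G$ cover partial orders as well. The classification is proved only for total orders, and it remains open which further principles single out an extension to partial ones.
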